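# Average-case Complexity of Learning Convex Polytopes via Halfspace Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must identify a uniformly random region of an arrangement of $n$ hyperplanes in general position in $\mathbb R^d$. It may ask on which side of any of these hyperplanes the region lies. The average number of queries has been stated to be $\Theta(d\log n)$, both for this task (Kumar et al., 2020) and for ranking by pairwise comparisons (Jamieson and Nowak, 2011). We show that both statements are false: on explicit instances every learner needs $\Omega(d^2\log n)$ queries for large $n$.

The classical zone theorem can be used to recover a logarithmic upper bound, but with a factor exponential in $d$. Our main result removes the exponential factor. For every arrangement in general position, the standard disagreement-based learner asks $d^{O(\log d)}\log n$ queries on average. The same bound holds for $\phi$-separable dichotomies and for rankings of generically placed objects.

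The proof rests on a new zone theorem: the regions crossed by one hyperplane have at most $d^{O(\log d)}\binom n{d-1}$ distinct vertices. Whether the dependence on $d$ is polynomial remains open.

## 1 Introduction

An arrangement of $n$ hyperplanes divides $\mathbb R^d$ into convex regions. We study how many *halfspace queries* are needed to identify an unknown region, where a query names one of the hyperplanes and is answered by the side containing the region. By duality, this is pool-based active learning of a perceptron. When the hyperplanes are the bisectors of a point set, it is ranking by pairwise comparisons.

In the worst case all $n$ queries are needed, since a region may have $n$ facets. A uniformly random region, however, has $O(d)$ facets on average, so a teacher can specify it with $O(d)$ labels (Cover, 1965; Fukuda et al., 1991; Kumar et al., 2020). The corresponding question without a teacher is whether a typical region is also easy to *find*.

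Jamieson and Nowak (2011) and Kumar et al. (2020) state that $\Theta(d\log n)$ queries are needed on average. Their upper bounds treat the regions of a random subarrangement as equally likely to contain the target. In fact the target favors large regions, and these are also the regions that the next hyperplane tends to cross. In high dimension the sizes of regions differ by exponential factors, so this correlation could conceivably make active learning exponentially expensive. We prove that it has a real cost, and that the cost is far below exponential.

| Type | Average-case | Arrangements | Reference |
|---|---|---|---|
| Teaching | $\Theta(d)$ | all | Kumar et al. (2020) |
| Active learning | $\Omega(d\log n)$ | all | counting |
| Active learning | $\Omega(d^2\log n)$ | cyclic | Theorem 9 |
| Active learning | $d^{O(\log d)}\log n$ | all | Theorem 7 |

*Table 1: Query complexity for arrangements in general position, with $n$ large. In $d'$-relaxed general position, $d'$ replaces $d$.*

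Our results are as follows.

- **A zone theorem for high dimension.** The regions crossed by a given hyperplane touch at most a $d^{O(\log d)}/n$ fraction of all vertices (§4.1).
- **An upper bound for learning.** A polynomial-time learner identifies a random region of any arrangement in general position with $d^{O(\log d)}\log n$ queries on average. No margin or distributional assumption on the hyperplanes is needed (§4.2).
- **A lower bound for all learners.** For $n\ge16d^2$, the average complexity of the cyclic arrangement is $\Theta(d^2\log(n/d^2))$. At $n=16d^2$, a constant fraction of all labels is needed on average (§5).
- **Dichotomies and rankings.** The upper bound extends to $\phi$-separable dichotomies, and both bounds extend to rankings (§6).

## 2 Related Work

**Average-case active learning.** Dasgupta (2004) showed that greedy querying approximates the optimal average cost within a factor logarithmic in the number of hypotheses. Our question is how large that optimum can be. Bounds polynomial in $d$ are known for particular data distributions, such as homogeneous halfspaces under isotropic log-concave data (Balcan and Long, 2013).

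The learner we analyze is due to Cohn et al. (1994). It is also the one used by Jamieson and Nowak (2011) and Kumar et al. (2020). Wiener et al. (2015) relate its cost to teaching sets of random subsamples. Our lower bound uses the familiar difficulty of finding a short interval (see Balcan et al., 2010). The additional observation is that short intervals are common enough to dominate the average.

**Stronger queries.** If arbitrary hyperplanes may be queried, then $O(d\log^2d\log n)$ randomized queries suffice for every target, with constant error probability (Hopkins et al., 2020). Comparison queries also help under margin or bit-complexity assumptions (Kane et al., 2017). Our learner may query only the given hyperplanes.

**Zones in arrangements.** The zone theorem bounds the complexity of the regions crossed by a hyperplane by $O(n^{d-1})$ for fixed $d$ (Edelsbrunner et al., 1986, 1993). It counts faces with multiplicity, and the resulting bound on vertices exceeds $\binom n{d-1}$ by a factor exponential in $d$. We know of no earlier subexponential factor for the number of distinct vertices.

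Our proof borrows four ideas:

- splitting the edges at a vertex into rising and falling ones, from Seidel's (1995) proof of the asymptotic upper bound theorem;
- reducing the degree of polynomials in sign variables, from algebraic proofs of the Sauer–Shelah lemma (Frankl and Pach, 1983; Smolensky, 1997; see also Varchenko and Gelfand, 1987);
- comparing random samples of different sizes, from Clarkson and Shor (1989);
- shrinking a witness by a constant factor in each round, as in Park and Pham (2024).

## 3 Learning Convex Polytopes via Halfspace Queries: The Model

**Convex polytopes induced by hyperplanes.** We identify a hyperplane with a nonconstant affine function $h$ that vanishes on it. The *regions* of a finite set $H$ of hyperplanes are the connected components of the complement of their union. For $S\subseteq H$, let $L_S$ be the intersection of the hyperplanes in $S$, with $L_\emptyset=\mathbb R^d$. If a point $v$ lies on no hyperplane of a set $R$, then $\operatorname{cell}_R(v)$ denotes the region of $R$ containing $v$.

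**The learning framework.** The learner knows $H$. A query $h\in H$ returns the sign of $h$ on the target region. The learner chooses queries adaptively and must always output the target. Its *average complexity* is the expected number of queries for a uniformly random target region, where the expectation also covers the learner's own randomness.

**Hyperplanes in general position.**

**Definition 1** (Kumar et al., 2020). A set $H$ of at least $d'$ hyperplanes is in *$d'$-relaxed general position* if $\dim L_S=d-|S|$ whenever $|S|\le d'$, and $L_S=\emptyset$ whenever $|S|>d'$. *General position* is the case $d'=d$.

In $d'$-relaxed general position, any $d'$ normals are independent and any $d'+1$ are dependent. The labels of a point depend only on its projection onto the $d'$-dimensional span of the normals, and the arrangement induced there is in general position. It therefore suffices to treat $d'=d$.

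In general position, each $d$-subset $I\subseteq H$ meets in a *vertex* $v_I$. The number of regions is
$$Q(n,d)=\sum_{i=0}^d\binom ni,$$
and no arrangement of $n$ hyperplanes has more (Buck, 1943). For $n\ge3d$ each term is at least twice the previous one, so
$$Q(n,d)-\binom nd\le2\binom n{d-1},\qquad Q(n,d)\le2\binom nd. \tag{1}$$

## 4 Average-case Learning Complexity

We first bound how many vertices can border the regions crossed by one hyperplane. The learning bound then follows by matching regions with vertices.

### 4.1 Vertices in the Zone of a Hyperplane

**Definition 2.** Let $g\notin H$ be a further hyperplane. A vertex $v_I$ of $H$ *sees* $g$ if $g$ meets $\operatorname{cell}_{H\setminus I}(v_I)$.

Equivalently, $v_I$ lies in the closure of a region of $H$ that $g$ crosses.

**Theorem 3 (Zone theorem).** *There is a function $Z(d)=\exp(O(\log^2 2d))$ with the following property. If $H\cup\{g\}$ is in general position in $\mathbb R^d$ and $|H|=d+k$ with $k\ge0$, then the fraction of vertices of $H$ that see $g$ is at most $Z(d)/(k+1)$.*

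We outline the argument here and give full proofs in Appendix A. Suppose that $v_I$ sees $g$. We delete random hyperplanes, which enlarges the cell around $v_I$, until $g$ can be seen without leaving a much smaller flat through $v_I$. Then we repeat inside that flat. The process cannot reach dimension zero, because $v_I\notin g$. Hence some round must fail, and it suffices to show that failure is rare.

Since we work inside flats, the lemmas are stated in an arbitrary dimension $q\ge1$. The first is the classical bound with an explicit constant.

**Lemma 4.** *If $H\cup\{g\}$ is in general position in $\mathbb R^q$ and $|H|=q+k$ with $k\ge1$, then at most an $8^q/k$ fraction of the vertices see $g$.*

The key lemma counts the vertices at which a round fails. It charges them to sets of substantially fewer than $q$ hyperplanes.

**Lemma 5.** *Let $D\cup\{g\}$ be in general position in $\mathbb R^q$. Let $C$ be open and convex, and put $W=C\cap g$. Let $V$ be a set of vertices of $D$ in $C$ such that, for each $v_I\in V$,*

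1. *$W$ meets $\operatorname{cell}_{D\setminus I}(v_I)$, and*
2. *$W\cap L_S=\emptyset$ for every $S\subseteq I$ with $|S|\ge q/4$.*

*Then $|V|\le2\sum_A2^{|A|}$, where $A$ ranges over the subsets of $D$ with $|A|<3q/4$ and $L_A\cap C\ne\emptyset$.*

As a result, thinning the arrangement by a factor of about $K$ saves a factor $K^{q/4}$. This saving absorbs the exponential loss in Lemma 4.

**Lemma 6.** *Let $K\ge1$ and $k'\ge2q$ be integers, and let $k=(K+1)k'$. Let $H\cup\{g\}$ be in general position in $\mathbb R^q$, with $|H|\ge q+k$. Order $H$ uniformly at random. Let $I$ consist of the first $q$ hyperplanes and $R_j$ of the next $j$. The probability that both*

- *$g$ meets $\operatorname{cell}_{R_k}(v_I)$, and*
- *$g\cap L_S$ misses $\operatorname{cell}_{R_{k'}}(v_I)$ for every $S\subseteq I$ with $|S|\ge q/4$*

*is at most $4\cdot32^qK^{-q/4}/k'$.*

There are $\binom dq$ flats of dimension $q$ through a vertex, so $K=O((d/q)^4)$ pays for a union bound over them. The product of these thinning factors over $O(\log d)$ rounds gives Theorem 3.

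### 4.2 Bound for Average Learning Complexity

**Learning algorithm.** The learner requests a label only when the earlier answers do not determine it.

> **Algorithm 1** (Cohn et al., 1994)
> 1. Set $P=\mathbb R^d$ and order $H$ uniformly at random.
> 2. For each $h$ in this order: if $h$ meets $P$, query $h$ and intersect $P$ with the reported open halfspace.
> 3. Output $P$.

At each step, $P$ is the region of the processed hyperplanes that contains the target. The test in step 2 is a linear program.

**Average-case analysis.** For large $n$, almost every region has a lowest vertex, and each vertex is lowest for exactly one region. A hyperplane not through that vertex is queried only if the vertex sees it among the hyperplanes processed so far. Summing Theorem 3 along the random order gives our main result, proved in Appendix B.

**Theorem 7 (Main theorem).** *For $n\ge2$ hyperplanes in $d'$-relaxed general position, the average complexity of Algorithm 1 is at most*
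$$4d'+Z(d')(1+\ln n)=\exp\big(O(\log^22d')\big)\log n.$$

**Arbitrary arrangements.** Without general position, the bound degrades at most in proportion to the loss in the number of regions.

**Corollary 8.** *If $n\ge d$ arbitrary hyperplanes in $\mathbb R^d$ form $\rho$ regions, the average complexity of Algorithm 1 is at most*
$$\frac{Q(n,d)}{\rho}\big(4d+Z(d)(1+\ln n)\big).$$

## 5 A Lower Bound for Every Learner

Identify $z\in\mathbb R^d$ with the monic polynomial $p_z(\tau)=\tau^d+\sum_{j=0}^{d-1}z_j\tau^j$. The *cyclic arrangement* consists of the hyperplanes $h_i(z)=p_z(i)$ for $i\in[n]$. It is in general position by polynomial interpolation.

**Theorem 9.** *Let $d\ge2$ and $n\ge16d^2$. On the cyclic arrangement, every learner has average complexity at least*
$$\frac{d(d-1)}{64}\,\ln\!\Big(1+\Big\lfloor\frac n{16d^2}\Big\rfloor\Big).$$
*Algorithm 1 attains this bound up to an absolute constant factor.*

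A typical target is a sign sequence with $d$ randomly placed sign changes. For each $a\lesssim n/d^2$, its shortest block has length $a$ with probability about $d^2/n$. Finding such a block takes about $n/a$ queries, and summing over $a$ gives the bound. Appendix C contains the proof. In particular, $Z(d)$ in Theorem 3 must grow at least quadratically.

**Where the earlier argument fails.** Jamieson and Nowak (2011, Lemma 3), followed by Kumar et al. (2020), assign equal probability to all regions of $k$ sampled hyperplanes. They multiply this probability by the number of regions that the next hyperplane crosses. That step requires equal probabilities *given the sample*, which is false.

For example, take $d=1$ and $n$ large. The target and the next point fall in the same interval with probability about $2/(k+2)$, whereas that calculation gives $1/(k+1)$. Theorem 9 shows that the error can grow with $d$ and that no other algorithm avoids it. The teaching results of Kumar et al. do not use this step.

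## 6 Learning Dichotomies and Rankings as Learning Convex Polytopes

**$\phi$-separable dichotomies.** A labeling of points $x_1,\dots,x_n$ is *$\phi$-separable* if it equals $\operatorname{sgn}(w\cdot\phi(x_i))$ for some $w\in\mathbb R^{d_\phi}$, with no inner product equal to zero.

**Corollary 10.** *Let $n>d_\phi\ge2$, and suppose that any $d_\phi$ of the vectors $\phi(x_i)$ are independent. A uniformly random $\phi$-separable dichotomy can be learned with $d_\phi^{O(\log d_\phi)}\log n$ label queries on average.*

**Rankings.** Fix objects $\theta_1,\dots,\theta_N\in\mathbb R^d$. An unknown reference point ranks them by distance, without ties, and a query compares two objects. The possible rankings correspond to the regions of the $\binom N2$ bisectors.

For generic objects, the number of rankings is $\sum_{i\le d}c(N,N-i)$, where $c(N,j)$ counts permutations of $[N]$ with $j$ cycles (Good and Tideman, 1977). This count is the only consequence of genericity that we use.

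**Theorem 11.** *Let $d\ge2$, and let the target be uniform over the possible rankings.*

1. *For generic objects, Algorithm 1 makes $d^{O(\log d)}\log N$ comparisons on average.*
2. *For every $N\ge32d^2$, there are generic objects for which every learner has average complexity at least $2^{-12}d(d-1)\ln(1+\lfloor N/(32d^2)\rfloor)$.*

Both results are proved in Appendix D.

## 7 Discussion and Conclusion

In general position, a typical region can be learned with logarithmically many queries and quasi-polynomial dependence on the dimension. The counting bound $d\log n$ is not attainable in general, either for halfspaces or for rankings.

We have not determined the exact dependence on $d$. For the hardest arrangements, the coefficient of $\log n$ lies between $\Omega(d^2)$ and $d^{O(\log d)}$. We conjecture that Theorem 3 holds with $Z(d)=O(d^2)$, which would make the cyclic arrangement extremal up to a constant. The superpolynomial loss in our proof comes entirely from the union bound over flats. It is also open whether the factor $Q(n,d)/\rho$ in Corollary 8 can be removed.

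## Appendix A. Vertices in a Zone: Proof of Theorem 3

At a vertex $v=v_I$, the functions $h\in I$ form affine coordinates. Hence
$$g=g(v)+\sum_{h\in I}\lambda_{v,h}\,h. \tag{2}$$
General position gives $g(v)\ne0$. It also gives $\lambda_{v,h}\ne0$ for every $h\in I$, since the normals of $g$ and of $I\setminus\{h\}$ are independent. Throughout, write $u_h(x)=\mathbf 1[h(x)>0]$.

### A.1 Proof of Lemma 4

The claim is trivial for $k<q$, so assume $k\ge q$. Let $V_+$ be the set of vertices that see $g$ and satisfy $g(v)>0$.

Replace each $h$ by $-h$ independently with probability $1/2$. For a given vertex, all coefficients in (2) are then positive with probability $2^{-q}$. We can therefore fix the signs so that the set $V\subseteq V_+$ of vertices with all coefficients positive has size at least $2^{-q}|V_+|$.

For $v_I,v_{I'}\in V$, we claim that
$$\prod_{h\in I}u_h(v_{I'})=0. \tag{3}$$
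Otherwise every $h\in I$ is strictly positive at $v_{I'}$. Then $I\cap I'=\emptyset$, and every $h\in I$ is positive throughout $\operatorname{cell}_{H\setminus I'}(v_{I'})$. By (2), so is $g$. This contradicts the fact that $v_{I'}$ sees $g$.

For $v=v_I\in V$, define $f_v=\prod_{h\in I}(1-u_h)$. We have $f_v(v)=1$. If $v'\ne v$ and $f_v(v')=1$, then (2) gives $g(v')<g(v)$. Thus the matrix $(f_v(v'))$ is unit triangular when $V$ is ordered by $g$, and the $f_v$ are linearly independent as functions on $V$.

By (3), on $V$ each $f_v$ is a linear combination of products of fewer than $q$ of the $u_h$. Consequently,
$$|V|\le\sum_{j<q}\binom{q+k}j\le q\binom{q+k}{q-1}=\frac{q^2}{k+1}\binom{q+k}q.$$
The same argument applies to $-g$. The fraction of vertices that see $g$ is therefore at most $2^{q+1}q^2/k\le8^q/k$. ∎

### A.2 Proof of Lemma 5

Let $W^\circ$ be $W$ with the hyperplanes of $D$ removed. For each $v=v_I\in V$, choose
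$$w_v\in W^\circ\cap\operatorname{cell}_{D\setminus I}(v).$$
This is possible by condition 1, because $W\cap\operatorname{cell}_{D\setminus I}(v)$ is relatively open in $g$ and no member of $D$ contains $g$.

Split $I$ into
$$U_v=\{h\in I:\lambda_{v,h}h(w_v)>0\},\qquad T_v=I\setminus U_v.$$
Replacing $g$ by $-g$ preserves the hypotheses and exchanges $U_v$ with $T_v$. It therefore suffices to prove that at most $\sum_A2^{|A|}$ vertices of $V$ have $|T_v|\le q/2$.

Fix $T$ with $|T|\le q/2$, and let $V_T=\{v\in V:T_v=T\}$. For $v\in V_T$, define a function on $W^\circ$ by
$$f_v(x)=\prod_{h\in U_v}\mathbf 1[\lambda_{v,h}h(x)>0].$$

**Independence.** Clearly $f_v(w_v)=1$. Suppose that $v'\in V_T$ and $f_v(w_{v'})=1$.

Each $h\in U_v$ either passes through $v'$ or has the same sign at $v'$ as at $w_{v'}$. In both cases $\lambda_{v,h}h(v')\ge0$. Each $h\in T$ vanishes at $v'$. Hence (2) gives $g(v')\ge g(v)$. Equality would force every hyperplane through $v$ to pass through $v'$, that is, $v'=v$.

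The matrix $(f_v(w_{v'}))$ is therefore unit triangular, and the functions $f_v$ with $v\in V_T$ are linearly independent.

**Degree reduction.** Let $S\subseteq U_v$ with $|S|\ge q/4$. By condition 2, the convex set $\{(h(x))_{h\in S}:x\in W\}$ does not contain the origin. So there are numbers $\alpha_h$, not all zero, such that $\sum_{h\in S}\alpha_hh\ge0$ on $W$.

Choose signs $\sigma_h\in\{-1,1\}$ with $\alpha_h\sigma_h\le0$. No point of $W^\circ$ has the sign pattern $\sigma$ on $S$, since the sum would be negative there. The indicator of this pattern is a product of factors $u_h$ or $1-u_h$, and it vanishes on $W^\circ$. Expanding it expresses $\prod_{h\in S}u_h$ as a linear combination of products over proper subsets of $S$.

Repeating this substitution shows that, on $W^\circ$,
$$f_v\in\operatorname{span}\Big\{\prod_{h\in S}u_h:\ S\subseteq U_v,\ |S|<q/4\Big\}.$$

**Counting.** By independence, $|V_T|$ is at most the number of sets $S$ with $|S|<q/4$ that lie in $U_v$ for some $v\in V_T$. For such an $S$, the disjoint union $A=T\cup S$ has $|A|<3q/4$, and $L_A\cap C$ contains that vertex $v$. Each $A$ arises from at most $2^{|A|}$ pairs $(T,S)$. Summing over $T$ completes the proof. ∎

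### A.3 Proof of Lemma 6

Put $R=R_{k'}$ and $D=I\cup(R_k\setminus R)$, and let $m=|D|=q+Kk'$. Given the sets $R$ and $D$, the set $I$ is a uniformly random $q$-subset of $D$.

If the event in the lemma occurs, then $v_I$ satisfies both conditions of Lemma 5 with $C=\operatorname{cell}_R(v_I)$. Apply that lemma to every region $C$ of $R$ that meets $g$. The probability of the event is at most
$$\frac2{\binom mq}\sum_{j<3q/4}2^j\binom mj\,\mathbb E[N_j]. \tag{4}$$
Here $N_j$ is the number of regions of $R$ that meet both $g$ and $L_A$, for a uniformly random $j$-subset $A$ of $D$.

Fix $j$ and put $i=q-j$. The set $R$ induces $k'\ge i$ hyperplanes in general position in the $i$-dimensional flat $L_A$. Every region of this induced arrangement has a vertex in its closure. These vertices have the form $v_{A\cup A'}$ with $A'\subseteq R$ and $|A'|=i$, and each borders $2^i$ induced regions.

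If $C$ meets $g$ and $v_{A\cup A'}$ borders $C\cap L_A$, then $C\subseteq\operatorname{cell}_{R\setminus A'}(v_{A\cup A'})$. So this vertex sees $g$ in the arrangement $R\cup A$.

Now choose $A'$ uniformly at random. Given the set $R\cup A$, which has $q+(k'-i)$ members, the set $A\cup A'$ is a uniformly random $q$-subset of it. Lemma 4 and $k'\ge2q$ give
$$\mathbb E[N_j]\le2^i\binom{k'}i\frac{8^q}{k'-i}\le2^i\binom{k'}i\frac{2\cdot8^q}{k'}.$$

Since $m-j\ge Kk'$ and $i>q/4$,
$$\frac{\binom mj\binom{k'}i}{\binom mq}
=\binom qj\frac{\binom{k'}i}{\binom{m-j}i}
\le\binom qj\Big(\frac{k'}{m-j}\Big)^i
\le\binom qjK^{-q/4}.$$
Substituting into (4), with $2^j2^i=2^q$ and $\sum_j\binom qj\le2^q$, gives $4\cdot32^qK^{-q/4}/k'$. ∎

### A.4 Proof of Theorem 3

**Parameters.** Let $d_t=d(3/4)^t$, and let $\ell$ be the least integer with $d_\ell<1$. Define
$$K_t=\Big\lceil\big(480\,(4/3)^{t+1}\big)^4\Big\rceil,\qquad
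\Pi=\prod_{t=0}^{\ell-1}(K_t+1),\qquad Z(d)=4d\,\Pi.$$
Since $\ell=O(\log2d)$, we have $Z(d)=\exp(O(\log^22d))$.

Put $k_\ell=\lfloor k/\Pi\rfloor$. If $k_\ell<2d$, then $k+1\le2d\Pi$ and the claim is trivial. Otherwise set $k_t=(K_t+1)k_{t+1}$ for $t<\ell$, so that $k_0\le k$.

**The descent.** Order $H$ uniformly at random. Let $I$ consist of the first $d$ hyperplanes and $R_j$ of the next $j$. Define
$$X_t=\min\big\{|J|:\ J\subseteq I,\ \ g\cap L_{I\setminus J}\cap\operatorname{cell}_{R_{k_t}}(v_I)\ne\emptyset\big\},$$
with $X_t=\infty$ if there is no such $J$. The cells grow with $t$, so $X_t$ is nonincreasing. Also $X_t\ge1$, because $v_I\notin g$.

If $v_I$ sees $g$, then $X_0\le d_0$, whereas $X_\ell>d_\ell$. So for some $t<\ell$ the event
$$E_t=\{X_t\le d_t\ \text{ and }\ X_{t+1}>d_{t+1}\}$$
occurs.

**Bounding one round.** Suppose that $E_t$ occurs. Take a set $J$ attaining $X_t$, and put $q=|J|$. Then $d_{t+1}<q\le d_t$. For every $S\subseteq J$ with $|S|\ge q/4$,
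$$|J\setminus S|\le3q/4\le d_{t+1}<X_{t+1}.$$
Therefore the event of Lemma 6 occurs inside the $q$-dimensional flat $L_{I\setminus J}$, with $K=K_t$ and $k'=k_{t+1}$.

We take a union bound over the positions that $J$ occupies among the first $d$. Fix $q$ such positions, and condition on the hyperplanes in the other $d-q$. These hyperplanes determine the flat. The remaining hyperplanes are still in uniformly random order, and together with $g$ they induce an arrangement in general position in that flat. So Lemma 6 applies.

For $q>d_{t+1}$ we have $\binom dq\le(3d/q)^q\le(3(4/3)^{t+1})^q$. Hence
$$\Pr[E_t]\le\sum_{d_{t+1}<q\le d_t}\binom dq\frac{4\cdot32^qK_t^{-q/4}}{k_{t+1}}
\le\frac4{k_{t+1}}\sum_{q\ge1}5^{-q}=\frac1{k_{t+1}}.$$

Finally, $k_t\ge2k_{t+1}$ and $k+1\le2k_\ell\Pi$. Thus
$$\Pr[v_I\text{ sees }g]\le\sum_{t<\ell}\frac1{k_{t+1}}\le\frac2{k_\ell}\le\frac{4\Pi}{k+1}\le\frac{Z(d)}{k+1}.\qquad∎$$

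## Appendix B. Learning Complexity: Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** By §3, we may assume $d'=d$. For $n<3d$ the bound is trivial, so let $n\ge3d$.

Fix a linear function that is nonconstant on every line $L_S$ with $|S|=d-1$. At each vertex, exactly one of the $2^d$ adjacent orthants has that vertex as its minimum. Thus the regions on which the function is bounded below correspond bijectively to their lowest vertices.

By (1), the remaining regions contribute at most
$$n\cdot\frac{2\binom n{d-1}}{\binom nd}=\frac{2dn}{n-d+1}\le3d$$
to the average complexity.

Now condition on the target having a lowest vertex $v_I$. The set $I$ is uniform, and given $I$, the learner's order on $H\setminus I$ is uniform. At most $d$ queries are spent on $I$.

Let $R_k$ consist of the first $k$ hyperplanes of $H\setminus I$, and let $g$ be the next one. When $g$ is processed, the learner's polytope lies in $\operatorname{cell}_{R_k}(v_I)$. So $g$ is queried only if $v_I$ sees $g$ in the arrangement $I\cup R_k$.

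Given $g$ and the set $I\cup R_k$, the vertex $v_I$ is uniform in that arrangement. By Theorem 3, the query has probability at most $Z(d)/(k+1)$. The average complexity is therefore at most
$$3d+d+\sum_{k=0}^{n-d-1}\frac{Z(d)}{k+1}\le4d+Z(d)(1+\ln n).\qquad∎$$

**Proof of Corollary 8.** Choose one point in each region of $H$. Perturb $H$ to an arrangement $\widetilde H$ in general position without changing the labels of these points. Every sign vector of a region of $H$ is then the sign vector of a region of $\widetilde H$.

Algorithm 1 queries a hyperplane exactly when two regions consistent with the earlier labels disagree on it. For the same order and target labels, every query made on $H$ is therefore also made on $\widetilde H$. Sum the expected cost over the $\rho$ regions of $H$, and apply Theorem 7 to the $Q(n,d)$ regions of $\widetilde H$. ∎

## Appendix C. The Cyclic Arrangement: Proof of Theorem 9

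For lower bounds it suffices to treat deterministic learners, by fixing the random choices. We use the following search bound here and in Appendix D.

**Lemma 12.** *Fix $p$ distinct targets and a reference labeling of the hyperplanes. Suppose that on each hyperplane at most $b$ of these targets disagree with the reference. Then any deterministic learner makes at least $p(p-1)/(2b)$ queries in total on these targets.*

*Proof.* Run the learner with the reference answers. A target identified within $j$ queries either disagrees with one of the first $j$ answers or follows this run until it stops. There are at most $jb$ targets of the first kind and at most one of the second. So the $r$-th smallest cost is at least $(r-1)/b$. Sum over $r$. ∎

**Lower bound.** For $T\subseteq[n]$, define the labeling
$$s_T(i)=(-1)^{|\{t\in T\,:\,t\ge i\}|}.$$
Distinct sets give distinct labelings. For $|T|=d$, the polynomial $\prod_{t\in T}(\tau-t-\frac12)$ realizes $s_T$.

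Let $G=\lfloor n/(16d^2)\rfloor$. Call a $(d-2)$-subset $T'$ *spread* if its elements are more than $G$ apart. Two random distinct elements are within $G$ of each other with probability at most $2G/(n-1)$. By a union bound, at least half of all $(d-2)$-subsets are spread.

Fix a spread set $T'$ and a length $a\in[G]$. Call $t\in[n-a]$ *admissible* if $[t-G,t+a+G]$ contains no element of $T'$. The number of admissible values is at least
$$n-G-(d-2)(3G+1)\ge n/2.$$

For each admissible $t$, take the target $s_T$ with $T=T'\cup\{t,t+a\}$. It differs from the reference $s_{T'}$ exactly at $t+1,\dots,t+a$. Lemma 12 with $b=a$ shows that these targets cost at least $n^2/(16a)$ in total.

The elements $t$ and $t+a$ form the only pair in $T$ at distance at most $G$. Thus $T$ determines $(T',a,t)$, and no target is counted twice. By (1), the average complexity is at least
$$\frac1{2\binom nd}\cdot\frac12\binom n{d-2}\sum_{a=1}^G\frac{n^2}{16a}
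\ge\frac{d(d-1)}{64}\ln(1+G).$$

**Matching upper bound.** Use the notation $I,R_k,g$ of Appendix B. List the $k+d+1$ indices of these hyperplanes in increasing order, and mark the $d+1$ indices belonging to $I\cup\{g\}$. The marked positions form a uniformly random subset.

Suppose that no two marks are adjacent and neither end of the list is marked. Every polynomial in $\operatorname{cell}_{R_k}(v_I)$ then changes sign between the two neighbors of each index in $I$. This locates all its $d$ roots, and none is at the index of $g$. So $g$ is not queried.

The marks define $d+2$ gaps, each empty with probability $(d+1)/(k+d+1)$. The average complexity is therefore at most
$$4d+\sum_{k=0}^{n-d-1}\min\Big\{1,\frac{(d+2)^2}{k+1}\Big\}=O\big(d^2\log(n/d^2)\big).\qquad∎$$

## Appendix D. Dichotomies and Rankings: Proofs of Corollary 10 and Theorem 11

### D.1 Proof of Corollary 10

Query $x_n$, and let its label be $\sigma$. Normalize separators by $w\cdot\phi(x_n)=\sigma$. In this affine space of dimension $d_\phi-1$, the hyperplanes $w\cdot\phi(x_i)=0$ for $i<n$ are in general position, by the independence assumption. Their regions correspond bijectively to the dichotomies with label $\sigma$ at $x_n$. Apply Theorem 7. ∎

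### D.2 Upper Bound for Rankings

Put $m=\binom N2$. If $N<4d^2$, there are at most $8d^4$ possible queries.

Otherwise, draw $d$ pairs of objects independently and uniformly. Two given pairs intersect with probability at most $4/N$, so all $d$ are disjoint with probability at least $1/2$. Hence there are at least $m^d/(2\,d!)$ matchings with $d$ pairs.

Each such matching defines a different permutation with $N-d$ cycles. The number of rankings is therefore at least $\frac12\binom md\ge\frac14Q(m,d)$. Apply Corollary 8. ∎

### D.3 Lower Bound for Rankings

**The objects.** Take $\theta_j=(\Lambda^j,\Lambda^{2j},\dots,\Lambda^{dj})$, where $\Lambda$ is sufficiently large in terms of $N$ and $d$. For $i<j$, put
$$f_{ij}(x)=\|\theta_j-x\|^2-\|\theta_i-x\|^2.$$
Regard $f_{ij}$ as an affine function of $-2x$. Its coefficient row, with the constant term last, is
$$(\Lambda^j,\Lambda^{2j},\dots,\Lambda^{dj},\Lambda^{2dj})$$
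up to a factor $1+o(1)$ in each entry as $\Lambda\to\infty$.

Take $d+1$ such rows with strictly increasing larger indices $j$. By the rearrangement inequality, the diagonal term dominates their determinant, which is therefore positive. The same holds for $d$ such rows restricted to the first $d$ columns.

**Rankings indexed by matchings.** Let $M$ be a matching on $[N]$, with pairs written as $(i,j)$ where $i<j$. Let $T$ be the set of larger ends, and put $\sigma_j=(-1)^{|\{t\in T\,:\,t>j\}|}$. Call the far direction of a ranking $+$ and the near direction $-$.

Define a ranking $\pi_M$ by inserting the objects $1,\dots,N$ in order:

- if $j\notin T$, insert $j$ at the $\sigma_j$ end;
- if $(i,j)\in M$, insert $j$ immediately next to $i$, on its $-\sigma_j$ side.

The map $M\mapsto\pi_M$ is injective. To recover $M$, work downward from $j=N$, so that $\sigma_j$ is known on reaching $j$. Then $j\in T$ exactly when $j$ is not at the $\sigma_j$ end among $1,\dots,j$. In that case its partner is its neighbor among these objects in direction $\sigma_j$.

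If $|M|=d$, then $\pi_M$ is realized by a reference point. Indeed, the $d$ bisectors of $M$ meet in a point $v$. Cramer's rule and the determinant signs above show that $f_{ij}(v)$ has sign $\sigma_j$ for every $j\notin T$ and every $i<j$. Thus each $j\notin T$ lies strictly beyond all earlier objects in direction $\sigma_j$, and the only ties at $v$ are the pairs of $M$.

The normals of these $d$ bisectors are independent. So we can move $v$ slightly to give $f_{ij}$ the sign $-\sigma_j$ for every $(i,j)\in M$. The resulting ranking is $\pi_M$.

Realizing all these rankings involves finitely many strict inequalities. They therefore remain realizable after a small generic perturbation of the objects.

**Hiding a block.** Let $G=\lfloor N/(32d^2)\rfloor$. Call a matching $M'$ with $d-2$ pairs *spread* if its larger ends are more than $G$ apart.

The larger end of a uniformly random pair takes any given value with probability at most $2/N$. So two independent pairs intersect, or have larger ends within $G$, with probability at most $(4G+6)/N\le10G/N$. By a union bound, there are at least $m^{d-2}/(2(d-2)!)$ spread matchings.

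Fix a spread matching $M'$ and a length $a\in[G]$. Also fix an ordered pair of distinct objects $i,i'\le N/2$ not covered by $M'$; there are at least $N^2/16$ choices.

Call an integer $t\in(N/2,N-a]$ *admissible* if $M'$ covers no object in $[t-G,t+a+G]$. At least $N/2-8dG\ge N/4$ values are admissible. For each of them, take the target $\pi_M$ with
$$M=M'\cup\{(i,t),(i',t+a)\}.$$

Outside the block $[t,t+a]$, the matchings $M$ and $M'$ give the same signs $\sigma_j$ and the same insertion rules. No object outside the block is inserted next to a partner inside it. Hence $\pi_M$ agrees with the reference $\pi_{M'}$ on every comparison that avoids the block.

A fixed comparison touches the block for at most $2(a+1)\le4a$ values of $t$. By Lemma 12, these targets cost at least $N^2/(256a)$ in total.

Finally, $t$ and $t+a$ are the only larger ends of $M$ within $G$ of each other. So $\pi_M$ determines $(M',a,i,i',t)$, and no target is counted twice. There are at most $Q(m,d)\le2m^d/d!$ rankings. Using $N^4\ge4m^2$, the average complexity is at least
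$$\frac{d!}{2m^d}\cdot\frac{m^{d-2}}{2(d-2)!}\cdot\frac{N^2}{16}\sum_{a=1}^G\frac{N^2}{256a}
\ge2^{-12}\,d(d-1)\ln(1+G).\qquad∎$$
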